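# A Short Analysis of UCT, with a Correction to Its Bias Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Kocsis, Szepesvári and Willemson on the UCT algorithm concerns game trees of depth $D$ and branching factor $K$ with random leaf payoffs. It states that the probability of returning a wrong move tends to zero, and that the bias after $n$ episodes is $O((KD\log n+K^D)/n)$. We show that the second claim is false for every $D\ge3$, so the theorem cannot be proved as stated. We give a short proof of the first claim and of a corrected form of the second. Apart from Hoeffding's inequality at the leaves, the argument works on a single sample path. The logarithmic rate survives almost surely. In expectation, the worst-case rate is a negative power of an iterated logarithm, and our upper and lower bounds agree up to the exponent.

## 1 Introduction

Monte-Carlo search evaluates a position by playing many sample games from it. The UCT algorithm [8, 9] chooses the moves of these games by running the bandit algorithm UCB1 [3] at every node. Its original justification is Theorem 7 of Kocsis, Szepesvári and Willemson [9], which makes two claims for leaf payoffs in $[0,1]$:

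- **(F)** The failure probability at the root converges to zero.
- **(B)** The bias of the average payoff after $n$ episodes is $O((KD\log n+K^D)/n)$.

The proof in [9] passes exponential tail bounds from each node to its parent, and this step is known to be flawed [13]. In this paper we pass up a pair of inequalities that hold on the sample path. They follow by looking at the last time each move was played. This gives (F) in full, for every positive exploration constant and without assuming that optimal moves are unique.

We do not prove (B) in general, because **(B) is false**, even if the hidden constant may depend on the tree. On a fixed binary tree of depth three, the bias is at least a negative power of $\ln n$. We prove (B) with $K^D$ replaced by $\mathbb E[\min(W,n)]$ times a constant, where $W$ is an explicit, almost surely finite random variable. The resulting bound is $O(\ln n/n)$ for deterministic payoffs, and also for alternating games of depth at most two with the standard exploration constant. At larger depths it matches the counterexample up to an exponent.

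Section 2 contains the algorithm, its analysis and a discussion of earlier work. The counterexample is given in Section 3, and Section 4 concludes. Two routine estimates are proved in the appendix.

## 2 The UCT algorithm

### 2.1 The algorithm

Consider a finite tree of depth $D\ge1$. Each internal node has at most $K$ children and belongs to MAX or to MIN, and the root belongs to MAX. Let $k$ be the largest number of moves that one player makes on a path from the root to a leaf. If the players alternate, then $k=\lceil D/2\rceil$.

Successive visits to a leaf $\ell$ yield i.i.d. payoffs $X_{\ell1},X_{\ell2},\ldots\in[0,1]$ with mean $\mu_\ell$. Different leaves are independent. The means determine the minimax value $\mu_v$ of every node $v$, and we write $\mu$ for the value of the root.

A move from $v$ to a child $i$ is a *mistake* if $\mu_i\ne\mu_v$. Let $\Delta$ be the smallest value of $|\mu_i-\mu_v|$ over all mistakes, with $\Delta=1$ if there are none. Let $M$ be the number of mistakes available at nodes that can be reached without a mistake. These moves lead to disjoint subtrees, so $M\le K^D$. If the optimal line of play is unique, then $M\le(K-1)D$.

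An episode of UCT descends from the root to a leaf. Suppose it reaches a MAX node that has been visited $t$ times before. Let $T_i(t)$ be the number of these visits that went to child $i$, and let $\overline X_{is}$ be the average of the first $s$ payoffs obtained through $i$. An unvisited child is chosen if there is one. Otherwise the chosen child maximizes the *index*

$$\overline X_{i,T_i(t)}+c_{t,T_i(t)},\qquad c_{t,s}=\sqrt{\frac{\alpha\ln t}{s}}.\tag{1}$$

We call this rule UCB1. A MIN node applies it with each payoff $x$ replaced by $1-x$. Ties are broken in a fixed order, or by independent random numbers attached to the node. The constant $\alpha>0$ is arbitrary. In [9] it is $2$ in the pseudocode and $4C_p^2$ in the analysis.

After $n$ episodes, UCT returns a root move with the highest average payoff. It *fails* if this move is a mistake.¹

The choices made at and below a node $v$ depend only on earlier visits to $v$. We may therefore define $X_{v1},X_{v2},\ldots$ as the infinite payoff sequence of UCT started at $v$. In the search from the root, the $s$th visit to $v$ yields $X_{vs}$.

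Let $\overline X_n$ be the average payoff of the first $n$ episodes, and let $L_t$ be the leaf reached in episode $t$. Since a leaf is selected before its next payoff is seen, the bias is

$$\mathbb E[\overline X_n]-\mu=\frac1n\sum_{t=1}^n\mathbb E[\mu_{L_t}-\mu].\tag{2}$$

¹ This is the event estimated in the proof of Theorem 6 of [9] and measured in the experiments there. The probability of *sampling* a mistake in episode $n$ need not tend to zero. With deterministic payoffs and tie-breaking the run is deterministic, and every root move is sampled infinitely often by Theorem 4 below.

### 2.2 Theoretical analysis

We first study UCB1 on at most $K$ arms whose payoffs are fixed sequences in $[0,1]$. Theorems 2–4 involve no probability. The main result then follows by induction over the tree.

We say that a sequence with running averages $\overline x_s$ has the *envelope* $(m,\eta,B^-,B^+)$ if

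$$m-\eta-\sqrt{B^-/s}\ \le\ \overline x_s\ \le\ m+\eta+\sqrt{B^+/s}\qquad\text{for all }s\ge1.$$

An envelope remains valid when $\eta$, $B^-$ or $B^+$ is increased.

**Assumption 1** *The payoffs of each arm $i$ have an envelope $(\mu_i,\eta,B_i^-,B_i^+)$, where $\mu_i\in[0,1]$, $\eta\ge0$ and $B_i^\pm\ge1$.*

Fix an arm $*$ with the largest $\mu_i$, and let $\Delta_i=\mu_*-\mu_i$. Fix also $\epsilon>0$, write $y_+=\max(y,0)$, and define

$$F(x)=Cxe^{x/\alpha},\qquad C=K(K+2)+\sup_{n\ge1}\left(\sqrt{\alpha Kn\ln n}-\epsilon n\right)_+.$$

Let $\tau=K+e^{B_*^-/\alpha}$, so that $\tau+1\le(K+2)e^{B_*^-/\alpha}\le F(B_*^-)$.

The analysis rests on one observation. After $t\ge\tau$ rounds, every arm has been played and $\alpha\ln t\ge B_*^-$. The index of $*$ is then at least $\mu_*-\eta$, and hence so is the index of the arm played next. Applying this to the last play of arm $i$ within the first $n$ rounds, we find that

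$$\text{either}\quad T_i(n)\le\tau+1,\quad\text{or}\quad\overline X_{is}+\sqrt{\frac{\alpha\ln n}{s}}\ge\mu_*-\eta\ \text{ for } s=T_i(n)-1\ge1.\tag{3}$$

**Theorem 2** *Under Assumption 1, if $\Delta_i>0$ and $\Delta_i\ge4\eta$, then for all $n\ge1$,*

$$T_i(n)\le F(B_*^-)+\frac{8(\alpha\ln n+B_i^+)}{\Delta_i^2}.$$

*Proof.* In the first case of (3), $T_i(n)\le F(B_*^-)$. In the second case, the envelope of arm $i$ gives

$$\frac{\sqrt{B_i^+}+\sqrt{\alpha\ln n}}{\sqrt s}\ge\Delta_i-2\eta\ge\frac{\Delta_i}2.$$

Hence $T_i(n)-1=s\le8(\alpha\ln n+B_i^+)/\Delta_i^2$. ∎

The next theorem passes an envelope from the arms to the algorithm that plays them.

**Theorem 3** *Under Assumption 1, the payoffs collected by UCB1 have the envelope*

$$\Big(\mu_*,\ \eta+\epsilon,\ F(B_*^-),\ \sum_iB_i^+\Big).$$

*Proof.* Let $S$ be the total payoff of the first $n$ rounds, and write $T_i=T_i(n)$. By the envelopes of the arms and the Cauchy–Schwarz inequality,

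$$S\le n(\mu_*+\eta)+\sum_i\sqrt{B_i^+T_i}\le n(\mu_*+\eta)+\sqrt{n\sum\nolimits_iB_i^+}.$$

This proves the upper bound.

For the lower bound, put $a=\mu_*-\eta\le1$. Arm $i$ contributes at least

$$aT_i-(\tau+1)-\sqrt{\alpha T_i\ln n}$$

to $S$. Indeed, in the first case of (3) this quantity is not positive. In the second case, the first $s=T_i-1$ plays already contribute at least $as-\sqrt{\alpha s\ln n}$. Summing over $i$, and using Cauchy–Schwarz and the definition of $C$, we get

$$S\ge an-K(\tau+1)-\sqrt{\alpha Kn\ln n}\ge(a-\epsilon)n-F(B_*^-).$$

Thus $a-\epsilon-S/n\le\min\{1,F(B_*^-)/n\}\le\sqrt{F(B_*^-)/n}$. ∎

**Theorem 4 (Lower Bound)** *There is an $n_0$, depending only on $K$ and $\alpha$, such that $T_i(n)\ge(\alpha/8)\ln n$ for all arms $i$ and all $n\ge n_0$.*

*Proof.* Take an arm played most often in the first $n$ rounds. Suppose its last play is in round $t+1$, after $s\ge n/K-1$ earlier plays. For large $n$ we have $t\ge s\ge\max\{K,\sqrt n,\alpha\ln n\}$. The arm was therefore chosen by (1), with an index of at most $2$. Hence $c_{t,T_i(t)}\le2$ for every $i$, and $T_i(n)\ge T_i(t)\ge(\alpha/4)\ln t\ge(\alpha/8)\ln n$. ∎

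We now return to the tree. Take $\epsilon=\Delta/(4D)$ and define

$$Z_\ell=1+\sup_{s\ge1}\,s\left(|\overline X_{\ell s}-\mu_\ell|-\epsilon\right)_+^2,\qquad Z=\sum_{\text{leaves }\ell}Z_\ell,\qquad W=F^{(k)}(Z),$$

where $F^{(j)}$ denotes the $j$th iterate of $F$. By construction, leaf $\ell$ has the envelope $(\mu_\ell,\epsilon,Z_\ell,Z_\ell)$. By Hoeffding's inequality, $Z$ and $W$ are almost surely finite (Lemma 8).

**Theorem 5 (Main Result)** *Let $R_n$ be the number of episodes among the first $n$ that contain a mistake. Almost surely, for all $n\ge1$,*

$$R_n\le\frac M{\Delta^2}\,(8\alpha\ln n+9W).\tag{4}$$

*The bias satisfies*

$$\left|\mathbb E[\overline X_n]-\mu\right|\le\frac M{\Delta^2}\cdot\frac{8\alpha\ln n+9\,\mathbb E[\min(W,n)]}{n}.\tag{5}$$

*For $n\ge n_0$, the failure probability is at most $\mathbb P\left(W\ge\alpha\Delta^2(\ln n)/128\right)$. In particular, both the bias and the failure probability converge to zero.*

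*Proof.* Fix a sample path with $Z<\infty$. For a node $v$, let $d$ be the depth of its subtree and let $Z_v$ be the sum of $Z_\ell$ over the leaves of that subtree. Let $p$ and $q$ be the largest numbers of MAX moves and of MIN moves, respectively, on a path from $v$ to a leaf. We show by induction on $d$ that $v$ has the envelope

$$\big(\mu_v,\ (d+1)\epsilon,\ F^{(p)}(Z_v),\ F^{(q)}(Z_v)\big).\tag{6}$$

This holds at the leaves. Let $v$ be a MAX node. Since $F$ is increasing and $F(x)\ge x$, the induction hypothesis shows that its children satisfy Assumption 1 with

$$\eta=d\epsilon,\qquad B_i^-=F^{(p-1)}(Z_v),\qquad B_i^+=F^{(q)}(Z_i).\tag{7}$$

The ratio $F(x)/x$ is nondecreasing, and therefore so is $F^{(q)}(x)/x$. As $\sum_iZ_i=Z_v$, this gives $\sum_iB_i^+\le F^{(q)}(Z_v)$. Theorem 3 now yields (6). The case of a MIN node follows by the substitution $x\mapsto1-x$, which exchanges the two sides of an envelope.

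In (7) we have $\eta\le\Delta/4$, $B_i^-\le F(B_i^-)\le W$ and $B_i^+\le W$. By Theorem 2, any given mistake is made at most $(8\alpha\ln n+9W)/\Delta^2$ times in the first $n$ visits to its node, and hence in the first $n$ episodes. The first mistake of an episode is one of $M$ moves, which proves (4).

Since $R_n\le n$, we may replace $W$ by $\min(W,n)$ in (4). An episode without mistakes ends at a leaf of mean $\mu$, so (2) bounds the absolute bias by $\mathbb E[R_n]/n$. This proves (5).

Finally, let $n\ge n_0$. By (7) and Theorem 4, every child $i$ of the root satisfies

$$\left|\overline X_{i,T_i(n)}-\mu_i\right|\le\frac\Delta4+\sqrt{\frac{8W}{\alpha\ln n}}.$$

If $W<\alpha\Delta^2(\ln n)/128$, the right-hand side is less than $\Delta/2$, so UCT does not fail. As $W$ is almost surely finite, the failure probability tends to zero. So does $\mathbb E[\min(W,n)]/n$, by bounded convergence. ∎

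This proves (F). When the optimal line is unique, (4) also gives the pathwise form of (B): almost surely,

$$\left|\frac1n\sum_{t=1}^n\mu_{L_t}-\mu\right|\le\frac{KD\,(8\alpha\ln n+9W)}{\Delta^2\,n}\qquad\text{for all }n\ge1.$$

The rate in expectation depends on the tail of $W$. Write $\ln_j$ for the $j$ times iterated logarithm. From here on, constants may depend on the tree and on $\alpha$.

**Corollary 6** *The bias is $O(\ln n/n)$ if the payoffs are deterministic, or if $k=1$ and $\alpha>1/2$. For every tree with $k\ge2$, it is $O((\ln_{k-1}n)^{-\gamma})$ for some $\gamma>0$.*

*Proof.* We use (5). For deterministic payoffs, $Z_\ell=1$ and so $W\le F^{(k)}(K^D)$. If $k=1$ and $\alpha>1/2$, then $W=CZe^{Z/\alpha}$ is integrable by Lemma 8. For $k\ge2$, combine Lemma 9 with the inequality $\mathbb E[\min(W,n)]\le\sqrt n+n\,\mathbb P(W>\sqrt n)$. ∎

Even in the first two cases, our additive constant is much larger than the $K^D$ of (B). For deterministic payoffs a tower of exponentials is unavoidable in general. Orseau and Munos [12], correcting an argument of Coquelin and Munos [4], give a deterministic single-player binary tree with $\Delta=1/D$ on which the time to reach the optimal leaf is a tower of height $\Omega(D)$.

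If only (F) is wanted, the envelopes can be dropped. Suppose that the running averages of the children of a MAX node converge to their values. By Theorem 4, $\overline X_{i,T_i(t)}\to\mu_i$ for every $i$, so eventually the highest average belongs to an optimal child. Moreover, for large $t$ a suboptimal child is chosen only if $c_{t,T_i(t)}\ge\Delta/2$. It is therefore chosen $O(\ln n)$ times, and the running average of the node converges to its value. MIN nodes are symmetric, and the strong law of large numbers starts the induction. This is a condensed two-player version of the argument in [5].

### 2.3 Related research

The plan of analysing one bandit with drifting payoffs and then inducting on the depth is due to [8, 9]. Shah, Xie and Xu [13] point out that Lemma 14 of [9] is applied there without the conditional independence it requires. They also note that the regret of UCB1 has only polynomial tails [2]. They then prove an $O(n^{-1/2})$ bound for a different algorithm, whose exploration bonus is polynomial in $t$.

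The positive result closest to ours is that of Dong, Wang and Ross [5]. They prove almost sure convergence with the logarithmic bonus for a class of single-agent problems that includes all finite-horizon ones. Their proof uses backward induction, the strong law, and a pathwise logarithmic count of suboptimal plays. Their theorem gives no rate in expectation, which is what the envelopes add. Coquelin and Munos [4] had remarked that the regret of UCT is asymptotically logarithmic. Li et al. [11] give a tree regret bound for a cost-aware variant of UCT, using deterministic bounds on the time needed to explore every child.

Several of our devices are borrowed. Examining the last play of an arm is standard in sample-path studies of UCB; see Fan and Glynn [6], who follow Cowan and Katehakis. Summarizing the worst underestimate of an arm by one random variable appears in the analysis of MOSS in [10, Chapter 9]. Deterministic bounds are propagated up a tree in [4], for a modified algorithm whose bonus is built to dominate them. Theorem 3 keeps the original bonus and pays for the time $e^{B_*^-/\alpha}$ that it needs to become large enough.

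The counterexample below combines two known ideas. One is the chain of decreasing payoffs in [4, 12]. The other is due to Arora, Marinov and Mohri [1, Theorem 4.3], who show that a UCB-type rule choosing between instances of UCB1 can have nearly linear expected regret. We work this mechanism out for UCT itself, for every exploration constant and every depth $D\ge3$.

## 3 A counterexample

**Proposition 7** *Let $K\ge2$, $D\ge3$ and $k=\lceil D/2\rceil$. There is a complete $K$-ary game tree of depth $D$, with alternating moves and payoffs in $[0,1]$, that has the following property. For every $\alpha>0$ there is a $\gamma'>0$ such that, for all large $n$, both $\mu-\mathbb E[\overline X_n]$ and the failure probability are at least $(\ln_{k-1}n)^{-\gamma'}$.*

*Proof.* Let $h=1/(k+2)$. At each MAX node, call one move *continue* and the others *stop*. If MAX first stops at its $j$th turn on the way to a leaf, that leaf pays $(k+1-j)h$ with certainty. There are $r=K^{\lfloor D/2\rfloor}$ leaves at which MAX has never stopped. These *random leaves* pay $0$ with probability $h$ and $1$ otherwise. Thus $\mu=1-h=(k+1)h$, no leaf has a larger mean, and stopping at the root loses $h$.

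Let $f(x)=1+\alpha h^{-2}\ln x$, an increasing map of $[1,\infty)$ into itself. Fix $n\ge K$ and put $m=\lfloor f^{(k)}(n)\rfloor$. Let $A$ be the event that the first $m$ payoffs of every random leaf are $0$. Then

$$\mathbb P(A)=h^{rm}\ge h^r\big(f^{(k-1)}(n)\big)^{-\beta},\qquad\beta=r\alpha h^{-2}\ln(1/h).\tag{8}$$

We claim that on $A$, none of the first $n$ episodes has payoff $1$. Let $u\le n$, and assume that this holds for the episodes before $u$.

Consider a MAX node at turn $j$ that is reached without stopping. Before episode $u$, continuing there has always paid at most $(k-j)h$, while stopping pays $(k+1-j)h$. Suppose that in one of the first $u$ episodes the node continues, after $t$ earlier visits of which $s\ge1$ continued. This choice was made by (1), so $c_{t,s}\ge h$, which means $s+1\le f(t)$. Consequently, if the node is visited $N\ge1$ times in the first $u$ episodes, it continues at most $f(N)$ times.

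Applying this at each of the $k$ turns shows that every random leaf is visited at most $m$ times in the first $u$ episodes. On $A$, episode $u$ therefore does not have payoff $1$, and the claim follows by induction.

On $A$, after $n$ episodes, the average for continuing at the root is at most $(k-1)h$, and the average for stopping is $kh$. Hence UCT fails. Moreover, the root has stopped at least $n-f(n)$ times. Since $\mu_{L_t}\le\mu$ always, (2) gives

$$\mu-\mathbb E[\overline X_n]\ge h\left(1-\frac{f(n)}n\right)\mathbb P(A).$$

Finally, $f^{(k-1)}(n)=O(\ln_{k-1}n)$, so by (8) any $\gamma'>\beta$ will do. ∎

For $K=2$, $D=3$ and $\alpha=2$, the leaves pay $1/2$, $1/4$, or a Bernoulli variable of mean $3/4$, and the absolute bias eventually exceeds $(\ln n)^{-89}$. This lower bound is negligible at practical sample sizes, but it rules out (B) and every other polynomial rate.

Tuning the constants does not help. If $\alpha$ varies from node to node, the proof applies with the largest value used in $f$. The ties between the moves of MIN are not responsible either. If MIN is left with a single move at each turn, the optimal line is unique and the proof applies with $r=1$.

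## 4 Conclusions

The consistency of UCT needs no concentration inequality at internal nodes. The single observation (3) both counts the mistakes at a node and carries an envelope to its parent. Almost surely, only $O(\ln n)$ of the first $n$ episodes contain a mistake.

The bias bound of [9] fails because the waiting time for this behaviour has a very heavy tail. A run of bad luck at the leaves can be exponentiated once for each turn of the player whom it misleads. For alternating games with $\alpha=2$, the bias is $O(\ln n/n)$ when $D\le2$. When $D\ge3$, its worst-case order is a negative power of $\ln_{\lceil D/2\rceil-1}n$. We have not determined the best exponent.

## A Technical Details

We use Hoeffding's inequality [7]: if $\overline Y_s$ is the average of $s$ i.i.d. variables in $[0,1]$ with mean $m$, then $\mathbb P(|\overline Y_s-m|\ge y)\le2e^{-2sy^2}$ for all $y>0$.

**Lemma 8** *For every $0<\lambda<2$, we have $\mathbb E[e^{\lambda Z}]<\infty$.*

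*Proof.* For a leaf $\ell$ and $x\ge0$,

$$\mathbb P(Z_\ell>1+x)\le\sum_{s\ge1}\mathbb P\left(|\overline X_{\ell s}-\mu_\ell|>\epsilon+\sqrt{x/s}\right)\le\sum_{s\ge1}2e^{-2s\epsilon^2-2x}\le\frac{e^{-2x}}{\epsilon^2}.$$

Hence $\mathbb E[e^{\lambda Z_\ell}]<\infty$. The result follows because $Z$ is a finite sum of the independent variables $Z_\ell$. ∎

**Lemma 9** *If $k\ge2$, then $\mathbb P(W>\sqrt n)=O((\ln_{k-1}n)^{-\gamma})$ for some $\gamma>0$.*

*Proof.* Choose $b>0$ with $F(x)\le e^{bx}$ for all $x\ge1$, and let $g(y)=(\ln y)/b$. Then $g$ is increasing and $g(F(x))\le x$ for $x\ge1$. Also, $g^{(k)}(\sqrt n)\sim(\ln_kn)/b$. For large $n$, the event $W>\sqrt n$ therefore implies

$$Z\ge g^{(k)}(\sqrt n)\ge\frac{\ln_kn}{2b}.$$

By Markov's inequality, this has probability at most $\mathbb E[e^Z]\,(\ln_{k-1}n)^{-1/(2b)}$, and $\mathbb E[e^Z]$ is finite by Lemma 8. ∎
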